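\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\numberwithin{equation}{section}
\def\mL{\mathcal L}
\def\mR{\mathbb R}
\def\mZ{\mathcal Z}
\def\mV{\mathcal V}
\def\mK{\mathcal K}
\def\eps{\varepsilon}
\def\wh{\widehat}
\def\dist{\operatorname{dist}}

\begin{document}

\begin{center}
{\bf\Large The Three-Halves Law for Gradient Methods with a Buffer}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a dataset does not fit in memory, a common remedy is to hold part of it in a buffer and use that part many times. We determine how many disk reads this can save. The loss is an average over $N$ blocks of data, and a fraction $\delta$ of the blocks does not fit in the buffer. Computation on buffered blocks is free, and the buffer may be managed adaptively. For a large condition number $\kappa$ and a small relative error $\eps$, the minimax number of reads has order $N+\delta^{3/2}\sqrt{N\kappa}\log(1/\eps)$ for strongly convex losses and $N+\delta^{3/2}\sqrt N\kappa\log(1/\eps)$ for Polyak-\L ojasiewicz losses. The same factor $\delta^{3/2}$ governs general nonconvex losses. Thus a buffer holding any fixed fraction of the data, even 99\%, saves only a constant factor, but it saves more than the factor $\delta$ suggested by its hit rate. The optimal algorithms visit each buffered block about $\delta^{-1/2}$ times as often as each other block, and they are also optimal in gradient evaluations. The lower bounds rest on splitting each link of a hard problem into shares held by many blocks. For least squares, the lower bound holds even if the algorithm may compute anything from the raw contents of the buffer, provided that its other memory is nearly linear in the dimension.
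\end{abstract}

\noindent{\bf KEYWORDS}: Buffered mini-batch gradient descent, Communication cost, Finite-sum optimization, Lower bound, Polyak-\L ojasiewicz condition

\section{Introduction}

Training on a massive dataset is often limited by the speed at which data arrive from the hard drive. It is then tempting to do more work on the data that are already in memory. The buffered mini-batch gradient descent (BMGD) algorithm of \citet{qi} is a clean form of this idea. It loads a $1/K$ fraction of the sample, runs several epochs on it, and moves to the next buffer. Qi et al.\ proved convergence for linear regression and for Polyak-\L ojasiewicz (P\L) losses, and showed that BMGD makes far fewer reads than ordinary mini-batch descent for the same number of updates. The question that motivates the method concerns the number of reads for the same \emph{accuracy}. Their theory leaves this open: in their general error bound (Theorem 4), the learning rate and the number of buffer epochs enter only through their product.

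Related methods have a long history. Block minimization \citep{yu} and dual cached loops \citep{matsushima} train linear classifiers on data larger than memory. Data echoing \citep{choi} repeats a batch while the next one is prepared. For convex losses, \citet{wang} and \citet{laggard} proved that repeated work on a large batch improves the optimization error without harming the statistical rate. These results analyze particular algorithms. They do not identify the best use of a buffer of given size.

Lower bounds are well developed when every gradient evaluation is charged. For an average of $N$ smooth, strongly convex functions with a large condition number $\kappa$, the optimal number of evaluations has order $\sqrt{N\kappa}\log(1/\eps)$ \citep{ab,ws,lz1}. For nonconvex and P\L\ losses, see \citet{fang}, \citet{zg} and \citet{bai}. \citet{lee} bounded the rounds of distributed methods whose machines hold randomly allocated data. None of these bounds answers the buffer question. An algorithm with a buffer can solve exactly a subproblem made of most of the data, and it chooses that subproblem itself. What is needed is an analogue for optimization of the input/output lower bounds of \citet{hk}. A question of the same kind for linear regression was raised by \citet{ssv}.

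Our main contribution is to determine the minimax number of reads for every buffer size. Let $\delta$ be the fraction of the data that does not fit in the buffer. Table \ref{tab} gives the results. In all three classes the buffer multiplies the leading term by $\delta^{3/2}$. The upper bounds follow from known variance-reduced iterations, combined with a new rule for sampling and for managing the buffer. The lower bounds require new constructions and allow arbitrary randomized algorithms. For least squares we also remove the assumption that the data are seen through an oracle.

\begin{table}[ht]
\centering
\caption{Minimax order of the number of reads, up to absolute constants. The accuracy $\eps$ is defined in (\ref{t1}) for the first two rows and in (\ref{t2}) for the third.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Loss & Reads & Range\\
\midrule
Strongly convex & $N+\delta^{3/2}\sqrt{N\kappa}\,\log(1/\eps)$ & $\kappa\ge CN/\delta$, \ $\eps\le1/\kappa$\\
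P\L & $N+\delta^{3/2}\sqrt N\,\kappa\log(1/\eps)$ & $\kappa\ge C\sqrt{N/\delta}$, \ $\eps\le c$\\
Nonconvex & $N+\delta^{3/2}\sqrt N/\eps$ & $\eps\le1/4$\\
\bottomrule
\end{tabular}
\end{table}

Section 2 explains the ideas, the cost model and the algorithms. Section 3.1 treats linear regression and strongly convex losses, Section 3.2 treats general losses, and Section 3.3 considers the total cost. Section 4 discusses what remains open. The theorems are proved in the Appendix.

\section{Methodology}

\subsection{The basic ideas}

An algorithm that samples blocks uniformly misses the buffer with probability $\delta$, so caching alone multiplies its reads by $\delta$. To do better, sample each unbuffered block only $\gamma$ times as often as each buffered one. The running time of our methods depends on the sampling probabilities through the average of their inverse squares. This average grows by a factor of about $1+\delta/\gamma^2$. We can therefore take $\gamma=\sqrt\delta$ at the cost of a constant, and the probability of a miss falls to $\delta\gamma=\delta^{3/2}$.

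Lower bounds in optimization usually use a chain whose links must be discovered in order. Suppose that each link belongs to one random block. A large buffer then lets the algorithm pass about $1/\delta$ links at a time, and the resulting bound has only the factor $\delta^2$. We instead split each link into large shares that almost cancel, as in additive secret sharing, and give the shares to different blocks. Blocks outside the buffer then obstruct a constant fraction of the links. The main difficulty is to do this while keeping every block convex.

\subsection{The cost model}

The data consist of $N\ge2$ blocks. A block is the unit of reading, such as a mini-batch or a single record. Block $i$ defines a loss $\mL_i$ on $\mR^p$, and the global loss is $\mL=N^{-1}\sum_i\mL_i$. Write $\mL^*=\inf\mL$ and $\Delta=\mL(0)-\mL^*$, and let $\theta^*$ denote the minimizer when it is unique. We use the following conditions and put $\kappa=L/\mu\ge1$.
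\begin{itemize}
\item[(A1)] ({\sc Smoothness}) Every $\nabla\mL_i$ is $L$-Lipschitz, and $\mL^*>-\infty$.
\item[(A2)] ({\sc Strong Convexity}) Every $\mL_i$ is $\mu$-strongly convex.
\item[(A3)] ({\sc P\L\ Condition}) $\|\nabla\mL(\theta)\|^2\ge2\mu\{\mL(\theta)-\mL^*\}$ for all $\theta$.
\end{itemize}
Let $0<\eps\le1/4$. Under (A2) or (A3), the goal is an output $\wh\theta$ with
\begin{equation}\label{t1}
E\mL(\wh\theta)-\mL^*\le\eps\Delta .
\end{equation}
Under (A1) alone, the goal is
\begin{equation}\label{t2}
E\|\nabla\mL(\wh\theta)\|^2\le\eps L\Delta .
\end{equation}

The buffer starts empty and holds at most $N_0$ blocks, where $1\le N_0\le N-1$. Put
\[
h=N-N_0,\qquad \delta=h/N .
\]
A \emph{read} brings one block into the buffer, after evicting another if necessary. Both choices may be random and may depend on everything the algorithm knows. Algorithms know $(N,N_0,L,\mu,\eps)$ and must work in every dimension $p$. We consider two kinds.
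\begin{itemize}
\item A \emph{query algorithm} may ask for $\mL_i(\theta)$ and $\nabla\mL_i(\theta)$ at any $\theta$, for any buffered block $i$. It remembers all answers exactly. Its number of queries may be as large as desired, subject to a finite bound that does not depend on $p$.
\item A \emph{full-access algorithm}, defined for least-squares blocks $\mL_i(\theta)=\|X_i\theta-Y_i\|^2/2$, may apply any measurable function to the buffered pairs $(X_i,Y_i)$. What it carries across a read, apart from the buffer and its random seed, must fit in $p^{1+o(1)}$ bits as $p\to\infty$.
\end{itemize}
Some such restriction is necessary, since otherwise one pass would suffice to copy every block. BMGD is a query algorithm, with $\delta=1-1/K$. Reads correspond to the Type-I cost of \citet{qi}, and queries to their Type-II cost. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $O(\cdot)$ hides only absolute constants.

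\subsection{Two buffered algorithms}

Choose a set $U$ of $n=h+1$ \emph{cold} blocks. The other $N_0-1$ blocks are \emph{hot} and stay in the buffer. The last slot serves the cold blocks. Put $\gamma=\sqrt{n/N}$ and $Z=N(1-\gamma^2+\gamma^3)$, so that $\delta\le\gamma^2\le2\delta$ and $N/2\le Z\le N$. Both algorithms sample from
\begin{equation}\label{pi}
\pi_i=1/Z\quad(i\notin U),\qquad \pi_i=\gamma/Z\quad(i\in U).
\end{equation}
A draw is cold with probability at most $2\gamma^3$.

\medskip\noindent{\bf Algorithm 1 (strongly convex losses).} Let $f_i=\mL_i-\mu\|\cdot\|^2/2$, $\lambda=N\mu$, $\alpha=1/(2N\sqrt{L\lambda})$ and $k=\lceil4N+2\sqrt{N\kappa}\rceil$. Start from $\theta=z_1=\dots=z_N=0$, and compute $\sum_i\nabla f_i(0)$ in one pass. Repeat the following stage $R=\lceil\log_2(\kappa/\eps)\rceil$ times, and output $\theta$.
\begin{enumerate}
\item Draw a new cold set $U$ uniformly at random and read the missing hot blocks. Put $\tau_i=\alpha L/\pi_i$, $\theta_0=\theta$, $z_{i,0}=z_i$ and $d_0=0$.
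\item For $t=0,1,\dots$, set
\[
\theta_{t+1}=(1+\alpha\lambda)^{-1}\Big[\theta_t-\alpha\Big\{\sum_j\nabla f_j(z_{j,t})+d_t\Big\}\Big].
\]
Then draw $i\sim\pi$, leave $z_j$ unchanged for $j\ne i$, and set
\[
z_{i,t+1}=\frac{\theta_{t+1}+\tau_iz_{i,t}}{1+\tau_i},\qquad
d_{t+1}=\frac{\nabla f_i(z_{i,t+1})-\nabla f_i(z_{i,t})}{\pi_i}.
\]
\item Stop at an independent uniform time $t\in\{0,\dots,k-1\}$, and put $\theta=\theta_{t+1}$ and $z_i=z_{i,t}$ for all $i$.
\end{enumerate}
Step 2 is a gradient extrapolation step of the kind used by \citet{lz2}; see also \citet{cers}. The sum of gradients is maintained by increments, so a step needs only the sampled block.

\medskip\noindent{\bf Algorithm 2 (general losses).} Fix any cold set, and let $G$ range over the hot set and the cold set. Put $c_G=1$ for the first and $c_G=\gamma$ for the second. Let $\alpha=1/(4L\sqrt N)$. Let $\rho=\min\{\alpha\mu,1/(2N)\}$ under (A3), and $\rho=0$ otherwise. Start from $\theta_0=0$ and $g_G=N^{-1}\sum_{i\in G}\nabla\mL_i(0)$. For $t=0,\dots,k-1$, do the following.
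\begin{enumerate}
\item Set $\theta_{t+1}=\theta_t-\alpha\sum_Gg_G$.
\item Draw $i\sim\pi$, and add $\{\nabla\mL_i(\theta_{t+1})-\nabla\mL_i(\theta_t)\}/(N\pi_i)$ to the $g_G$ with $i\in G$.
\item For each $G$, with probability $r_G=\max(c_G/N,2\rho)$, reset $g_G=N^{-1}\sum_{j\in G}\nabla\mL_j(\theta_{t+1})$.
\end{enumerate}
Under (A3), take $k=\lceil\rho^{-1}\log(1/\eps)\rceil$ and output $\theta_k$. Otherwise take $k=\lceil8\sqrt N/\eps\rceil$ and output a uniform choice from $\theta_0,\dots,\theta_{k-1}$. This is the PAGE estimator of \citet{page}, run at two speeds.

\section{Theoretical Results}

\subsection{Linear regression and strongly convex losses}

We begin with the upper bound.

\begin{theorem}[Upper Bound]\label{thm1}
Assume (A1) and (A2). Algorithm 1 attains (\ref{t1}) with $O\{(N+\sqrt{N\kappa})\log(\kappa/\eps)\}$ queries. Its expected number of reads is
\[
O\big\{N+\big(h+\delta^{3/2}\sqrt{N\kappa}\big)\log(\kappa/\eps)\big\}.
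\]
\end{theorem}

The proof is in Appendix A.1. The term $h$ is dominated once $\kappa\ge N/\delta$. One might hope to save more reads by working harder on each buffer, or by choosing buffers according to the data. The next theorem rules this out, already for linear regression.

\begin{theorem}[Lower Bound]\label{thm2}
Let $\kappa\ge CN/\delta$ and $\eps\le1/\kappa$. Consider a query algorithm or a full-access algorithm that attains (\ref{t1}) on all least-squares problems satisfying (A1) and (A2). On some such problem, its expected number of reads is at least
\[
c\big\{N+\delta^{3/2}\sqrt{N\kappa}\,\log(1/\eps)\big\}.
\]
\end{theorem}

The proof is in Appendices A.3--A.5. We make three comments. First, $N_0=1$ recovers the order of the classical finite-sum bound. At the other extreme, if just one block does not fit, the optimal number of reads has order $N+N^{-1}\sqrt\kappa\log(1/\eps)$. Second, the full-access statement covers exact solvers, Newton steps and any preconditioner built from the current buffer. Third, it matters that Algorithm 1 chooses its hot set at random. If a prescribed set of $N_0-1$ blocks is kept in the buffer, those blocks may all equal $\mu\|\theta\|^2/2$. What remains is a general problem with $n$ blocks, one slot and condition number $\kappa n/N$. For large $\kappa$, Theorem \ref{thm2} then forces $c\delta\sqrt{N\kappa}\log(1/\eps)$ reads.

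\subsection{General loss functions}

We next drop convexity. This covers the P\L\ class studied by \citet{qi}, and the wider family of losses that they proposed for future work.

\begin{theorem}[Upper Bound]\label{thm3}
Assume (A1). The following bounds hold in expectation.\\
(a) Under (A3), Algorithm 2 attains (\ref{t1}) with $O\{(N+\sqrt N\kappa)\log(1/\eps)\}$ queries and $O\{N+(h+\delta^{3/2}\sqrt N\kappa)\log(1/\eps)\}$ reads.\\
(b) With $\rho=0$, it attains (\ref{t2}) with $O(N+\sqrt N/\eps)$ queries and $O(N+\delta^{3/2}\sqrt N/\eps)$ reads.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm4}
(a) Let $\kappa\ge C\sqrt{N/\delta}$ and $\eps\le c$. A query algorithm that attains (\ref{t1}) whenever (A1) and (A3) hold makes at least $c\{N+\delta^{3/2}\sqrt N\kappa\log(1/\eps)\}$ expected reads on some such problem.\\
(b) A query algorithm that attains (\ref{t2}) whenever (A1) holds makes at least $c(N+\delta^{3/2}\sqrt N/\eps)$ expected reads on some such problem.
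\end{theorem}

The proofs are in Appendices A.2 and A.6. For $N_0=1$, the orders in Theorem \ref{thm4} are those of \citet{bai} and \citet{fang}. Their hard instances are smooth in mean square, whereas here each block is $L$-smooth. Our claim of novelty concerns the dependence on the buffer.

\subsection{The total cost}

Suppose that a read costs $C_1$ and a query costs $C_2$, as in \citet{qi}. There turns out to be no trade-off between the two.

\begin{coro}
In the ranges of Table \ref{tab}, Algorithms 1 and 2 minimize the worst-case expected total cost among query algorithms, up to an absolute factor, for all $C_1,C_2\ge0$ at once.
\end{coro}

\begin{proof}
The reads are optimal by Theorems \ref{thm1}--\ref{thm4}. Any query algorithm can be run with $N_0=1$ and at most one read per query. Hence Theorems \ref{thm2} and \ref{thm4} with $N_0=1$ bound its queries from below, and these bounds match Theorems \ref{thm1} and \ref{thm3}.
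\end{proof}

BMGD with $K\ge2$ buffers has $\delta\ge1/2$. In the ranges of Table \ref{tab}, therefore, no choice of buffer epochs, learning rates, momentum or inner solver saves more than a constant factor in worst-case reads over the best method without a buffer. This is consistent with the practical value of buffering, since constant factors matter and ordinary mini-batch descent is not the best such method. Reuse changes the order of the cost only as $\delta\to0$, and then it contributes exactly a factor of order $\delta^{1/2}$ beyond caching.

\section{Concluding remarks}

We have shown that a buffer which leaves out a fraction $\delta$ of the data multiplies the leading term of the minimax read cost by $\delta^{3/2}$. One sampling rule attains this for strongly convex, P\L\ and nonconvex losses, with no increase in the order of the computation.

Several questions remain. First, for condition numbers below the ranges of Table \ref{tab}, our upper bounds exceed the elementary lower bound $cN$ by up to a logarithmic factor. Second, the hard instances have very large dimension, and their blocks are not independent draws from a population. The exponent for a given statistical model may differ. Third, the full-access bound is proved for least squares with large blocks and nearly linear side memory. It does not cover algorithms that replace the buffer by a compressed summary of equal size, and we do not know whether Theorem \ref{thm4} has a full-access version.

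\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm1}}

Let $D_i(z)=f_i(z)-f_i(\theta^*)-\langle\nabla f_i(\theta^*),z-\theta^*\rangle$. This function is nonnegative, convex and $L$-smooth. Define
\[
\Phi(\theta,z)=\lambda\|\theta-\theta^*\|^2+\sum_iD_i(z_i).
\]
We show that each stage halves $E\Phi$.

Fix the cold set and condition on the draws before step $t$. Write $e_t=\theta_t-\theta^*$ and $\wh z_i=(\theta_{t+1}+\tau_iz_{i,t})/(1+\tau_i)$. Put $Y=\sum_i\nabla D_i(z_{i,t})$ and $\wh Y=\sum_i\nabla D_i(\wh z_i)$. Since $\sum_i\nabla f_i(\theta^*)=-\lambda\theta^*$, the update reads $e_t-\alpha d_t=e_{t+1}+\alpha(\lambda e_{t+1}+Y)$. Hence
\[
\|e_t-\alpha d_t\|^2\ge\|e_{t+1}\|^2+2\alpha\langle\lambda e_{t+1}+Y,e_{t+1}\rangle .
\]
Together with $Ed_{t+1}=\wh Y-Y$, this gives
\begin{equation}\label{a1}
\frac{E\|e_{t+1}-\alpha d_{t+1}\|^2-\|e_t-\alpha d_t\|^2}{2\alpha}
\le-\lambda\|e_{t+1}\|^2-\langle\wh Y,e_{t+1}\rangle+\frac\alpha2E\|d_{t+1}\|^2 .
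\end{equation}
Next, $e_{t+1}=(\wh z_i-\theta^*)+\tau_i(\wh z_i-z_{i,t})$. By convexity and smoothness,
\[
\langle\nabla D_i(\wh z_i),e_{t+1}\rangle\ge(1+\tau_i)D_i(\wh z_i)-\tau_iD_i(z_{i,t})+\frac{\tau_i}{2L}\|\nabla f_i(\wh z_i)-\nabla f_i(z_{i,t})\|^2 .
\]
Because $\tau_i/L=\alpha/\pi_i$, the last terms sum to $\alpha E\|d_{t+1}\|^2/2$. Substituting in (\ref{a1}), we find that
\[
\Psi_t=\frac{\|e_t-\alpha d_t\|^2}{2\alpha}+\sum_i\frac{1+\tau_i}{\pi_i}D_i(z_{i,t})
\]
satisfies $E\Psi_{t+1}\le\Psi_t-\Phi(\theta_{t+1},z_{\cdot,t})$. Summing over $t<k$ shows that the expected value of $\Phi$ at the end of the stage is at most $\Psi_0/k$.

Now average over $U$, which is independent of the starting point. Each block is cold with probability $\gamma^2$, so $E\pi_i^{-1}\le2N$ and $E\pi_i^{-2}\le2N^2$. Also $1/(2\alpha\lambda)=2\alpha LN^2=\sqrt{N\kappa}$. Therefore $E\Psi_0\le(2N+\sqrt{N\kappa})\Phi(\theta,z)\le k\Phi(\theta,z)/2$, as required.

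Initially $\Phi\le2N\Delta$, and always $\mL(\theta)-\mL^*\le\kappa\Phi/(2N)$. The final expected error is thus at most $\kappa2^{-R}\Delta\le\eps\Delta$. A stage uses at most $2k$ queries and at most $n+2\gamma^3k$ expected reads. Since $\gamma^3N\le n\le2h$, the stated bounds follow. \qed

\subsection{Proof of Theorem \ref{thm3}}

Let $V_{G,t}=\|g_G-N^{-1}\sum_{i\in G}\nabla\mL_i(\theta_t)\|^2$ at the start of step $t$, and let $s_t=\|\theta_{t+1}-\theta_t\|^2$. The increment of $g_G$ is unbiased for the change in its target. Its second moment is at most $L^2s_t\sum_{i\in G}(N^2\pi_i)^{-1}\le c_GL^2s_t$. So, conditionally on the past,
\[
EV_{G,t+1}\le(1-r_G)V_{G,t}+c_GL^2s_t .
\]
Smoothness gives
\[
\mL(\theta_{t+1})\le\mL(\theta_t)-\frac\alpha2\|\nabla\mL(\theta_t)\|^2-\Big(\frac1{2\alpha}-\frac L2\Big)s_t+\alpha\sum_GV_{G,t}.
\]
Put $\Psi_t=\mL(\theta_t)-\mL^*+\sum_G2\alpha V_{G,t}/r_G$, so that $\Psi_0=\Delta$. Since $\sum_G2\alpha c_GL^2/r_G\le4\alpha NL^2\le1/(2\alpha)-L/2$, we obtain
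\[
E\Psi_{t+1}\le\Psi_t-\frac\alpha2\|\nabla\mL(\theta_t)\|^2-\alpha\sum_GV_{G,t}.
\]
Summing over $t<k$ proves (\ref{t2}). Under (A3), the right side is at most $(1-\rho)\Psi_t$, which proves (\ref{t1}). After the first pass, a step uses in expectation at most three queries and at most $2\gamma^3+n(\gamma/N+2\rho)=3\gamma^3+2n\rho$ reads. Multiplying by $k$ completes the proof. \qed

\subsection{Two preliminary facts for the lower bounds}

\emph{The term $N$.} Let $p=1$ and $\mL_i(\theta)=L(\theta-y_i)^2/2$. All $y_i$ are zero, except that one uniformly chosen block has $y_i=\pm N$ with a random sign. Then $\theta^*=\pm1$ and $\Delta=L/2$. The special block is among the first $N/4$ reads with probability at most $1/4$. An algorithm with at most $N/16$ expected reads therefore misses it with probability at least $1/2$. In that case its error, averaged over the sign, is at least $\Delta$. Since $\|\nabla\mL\|^2=2L(\mL-\mL^*)$, both (\ref{t1}) and (\ref{t2}) fail. It remains to prove the second term of each lower bound.

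\medskip
\emph{A chain of random rotations.} Let $A_1,\dots,A_T$ be independent and uniform on $SO(m)$, with $T$ fixed and $m\to\infty$. Fix a unit vector $e\in\mR^m$. Players $1,\dots,T$ act in this order, and player $t$ has no access to $A_t$. The last player outputs $\wh u$ with $\|\wh u\|\le1$.

\begin{lemma}\label{chain}
Suppose that either (a) each player makes a bounded number of products with the other matrices and their transposes, and passes on all results, or (b) each player sees the other matrices entirely, and passes on $S=m^{1+o(1)}$ bits. Then $P(\langle\wh u,A_T\cdots A_1e\rangle\ge1/2)\to0$, uniformly over protocols with the given resources.
\end{lemma}

Part (b) adapts the round elimination that \citet{vw} devised for pointer jumping.

\begin{proof}
We may assume that the protocol is deterministic.

(a) Put $u_t=A_t\cdots A_1e$ and $u_0=e$. Let $\Pi_t$ project on the span of all query vectors and answers of players $1,\dots,t$, including $\wh u$ when $t=T$, and let $\Pi_0=0$. Condition on these vectors and on all $A_s$ with $s\ne t$. This determines $u_{t-1}$. The matrix $A_t$ is then uniform subject to its values on a subspace $W$ of bounded dimension. Since player $t$ does not use $A_t$, this subspace lies in the range of $\Pi_{t-1}$. The component of $u_{t-1}$ in $W^\perp$ is sent to a uniform direction in $(A_tW)^\perp$. Hence $E\|\Pi_tu_t\|\le E\|\Pi_{t-1}u_{t-1}\|+o(1)$, and the claim follows.

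(b) We use concentration on products of $SO(m)$: if $F$ is 1-Lipschitz for the joint Frobenius norm, then $P(F\ge EF+x)\le\exp\{-(m-2)x^2/24\}$ \citep[Theorem 5.17]{meckes}. We prove a stronger claim by induction on $T$. Let $B\in\mR^{m\times r}$ be fixed, with orthonormal columns and $r=m^{o(1)}$. Let the output be $Y\in\mR^{m\times r}$ with $\|Y\|_F^2\le r$. Then for each $\eta>0$ there is $c_{T,\eta}>0$ such that, for large $m$ and uniformly in $B$ and the protocol,
\begin{equation}\label{ld}
P_*:=P\big(\langle Y,A_T\cdots A_1B\rangle\ge\eta r\big)\le\exp(-c_{T,\eta}mr).
\end{equation}
If $T=1$, then $Y$ is constant. The inner product has mean zero and is $\sqrt r$-Lipschitz in $A_1$, which gives (\ref{ld}).

For $T>1$, put $k=\lceil(1+S/m)\log m\rceil=m^{o(1)}$. Run the protocol $k$ times, with independent copies $A_1^{(1)},\dots,A_1^{(k)}$ of $A_1$ and the same $A_2,\dots,A_T$. By Jensen's inequality, all runs succeed with probability at least $P_*^k$. Player 1 sends the same message in every run.

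Let $B'=(A_1^{(1)}B,\dots,A_1^{(k)}B)$, and let $B''$ be a nearest matrix with orthonormal columns. The distance $\|B'-B''\|_F$ is 1-Lipschitz in the copies. Its mean square is at most $E\|B'^\top B'-I\|_F^2\le(kr)^2/m\to0$. So it exceeds $\eta\sqrt{kr}/2$ with probability at most $\exp(-c\eta^2mkr)$.

Fix copies for which this does not happen, and fix a value of the first message. Players $2,\dots,T$, performing all $k$ runs together, form a protocol with messages of $kS=m^{1+o(1)}$ bits. If all runs succeed, their combined output $Y'$ satisfies $\langle Y',A_T\cdots A_2B''\rangle\ge\eta kr/2$. The induction hypothesis and a union bound over the first message give
\[
P_*^k\le\exp(-c\eta^2mkr)+2^S\exp(-c_{T-1,\eta/2}\,mkr).
\]
Since $S=o(mk)$, taking $k$-th roots proves (\ref{ld}). The case $r=1$ is the lemma.
\end{proof}

\subsection{From invariant subspaces to arbitrary algorithms}

Let $H_1,\dots,H_N$ be positive definite $d\times d$ matrices, $b\in\mR^d$ and $x^*=(\sum_iH_i)^{-1}b$. For $O$ uniform on the orthogonal group of $\mR^d\otimes\mR^m$, define
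\begin{equation}\label{inst}
\mL_i(\theta)=\tfrac12\theta^\top O(H_i\otimes I_m)O^\top\theta-N^{-1}\theta^\top O(b\otimes e).
\end{equation}
Up to a constant independent of $O$, this is the least-squares loss with $X_i=O(H_i^{1/2}\otimes I_m)O^\top$ and $Y_i=N^{-1}X_i^{-1}O(b\otimes e)$. The minimizer of $\mL$ is $\theta^*=O(x^*\otimes e)$.

\begin{lemma}\label{lift}
Let $T\ge1$ and $D>0$. Suppose that for all sets of blocks $U_1,\dots,U_T$, each of size at least $h/2$, there are subspaces $\mK_1\subset\dots\subset\mK_T$ of $\mR^d$ with
\[
b\in\mK_1,\qquad H_i\mK_t\subset\mK_t\ \ (i\notin U_t),\qquad \dist(x^*,\mK_T)\ge D .
\]
Then, for any query algorithm or full-access algorithm, the probability that it makes fewer than $Th/2$ reads and achieves $\|\wh\theta-\theta^*\|^2<D^2/2$ tends to zero as $m\to\infty$.
\end{lemma}

\begin{proof}
Group the successive contents of the buffer into phases of length $\lfloor h/2\rfloor+1$. At least $h/2$ blocks are absent throughout each phase. With fewer than $Th/2$ reads there are at most $T$ phases. If there are fewer, let the algorithm idle with an unchanged buffer and give its output in phase $T$. The number of possible sequences $U_1,\dots,U_T$ of absent sets does not depend on $m$. So it suffices to fix one sequence, and to abort the algorithm when it is about to hold a block of $U_t$ in phase $t$ or to exceed $T$ phases.

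Let $P_0$, $P_t$ $(1\le t<T)$ and $P_T$ project on $\mK_1$, $\mK_{t+1}\cap\mK_t^\perp$ and $\mK_T^\perp$. Put $\Gamma_0=I_m$ and $\Gamma_t=A_t\cdots A_1$. By invariance we may write $O=O_0\sum_{t=0}^TP_t\otimes\Gamma_t$, with $O_0$ uniform and independent of $A_1,\dots,A_T$. Condition on $O_0$ and absorb it into the coordinates. Then $O(b\otimes e)=b\otimes e$ is known, and
\[
O(H_i\otimes I_m)O^\top=\sum_{s,s'}P_sH_iP_{s'}\otimes\Gamma_s\Gamma_{s'}^\top .
\]
For $s>s'$, the factor $\Gamma_s\Gamma_{s'}^\top=A_s\cdots A_{s'+1}$ involves $A_t$ only if $s'<t\le s$. In that case $P_sH_iP_{s'}=0$ for $i\notin U_t$. The terms with $s<s'$ are transposes of these. Thus no block held in phase $t$ depends on $A_t$.

Let player $t$ simulate phase $t$. A query costs a bounded number of products with the other rotations, so a query algorithm gives case (a) of Lemma \ref{chain}. A full-access algorithm gives case (b).

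Put $\xi=P_Tx^*$. The contraction $(\xi/\|\xi\|)^\top\otimes I_m$ sends $\theta^*$ to $\|\xi\|\Gamma_Te$. Let $\wh u$ be the normalized image of $\wh\theta$, or zero if that image vanishes. By Lemma \ref{chain}, $\langle\wh u,\Gamma_Te\rangle<1/2$ with probability tending to one. On this event $\|\wh\theta-\theta^*\|^2\ge3\|\xi\|^2/4\ge3D^2/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

By scaling, take $L=3$. Put $\lambda=N\mu=3N/\kappa$ and $k=\lceil1/\delta\rceil$, so that $2\le k\le N$. Define $a>0$ by $\cosh a=1+(2k+2)\lambda$. With $C$ large, the hypotheses give $\lambda\le1$, $a\le1$ and
\begin{equation}\label{asize}
\eps\le1/\kappa\le a^2\le36N/(\delta\kappa).
\end{equation}
Let $T=\lfloor\log(1/\eps)/(96a)\rfloor$, which is at least 1 for large $C$. Let $\ell=12T+\lceil1/a\rceil$.

\medskip\noindent\emph{Step 1: sharing one link.} Let $g$ be a set of $k$ blocks. In $\mR^g$, with standard basis $(e_i)_{i\in g}$ and all-ones vector $\mathbf1$, put
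\[
s=\mathbf1/\sqrt k,\qquad r_i=e_i-\mathbf1/k+s/k,\qquad \nu_i=e_i-\mathbf1/k+s .
\]
Direct calculation gives
\begin{equation}\label{share}
\sum_{i\in g}r_i=s,\qquad \|r_i\|\le1,\qquad \langle r_i,\nu_{i'}\rangle=0\ \ (i\ne i'),\qquad \frac{\langle s,\nu_i\rangle^2}{\|\nu_i\|^2}\ge\frac12 .
\end{equation}
Thus, if even one share $r_i$ is missing, at least half of $\|s\|^2$ lies outside the span of the others.

\medskip\noindent\emph{Step 2: a chain of shared links.} For a sequence $g_1,\dots,g_\ell$ of such sets, define levels $\mZ_0=\mR$ and $\mZ_j=\mZ_{j-1}\otimes\mR^{g_j}$. On $\bigoplus_{j=0}^\ell\mZ_j$ define symmetric matrices $M_i$ by
\[
z^\top M_iz=\frac{\|z_0\|^2+\|z_\ell\|^2}{2N}+\frac1{2k+2}\sum_{j:\,i\in g_j}\Big\{\|z_{j-1}\|^2+\|z_j\|^2+2\langle z_j,z_{j-1}\otimes r_i\rangle\Big\}.
\]
By (\ref{share}), each $M_i$ is positive semidefinite, and $M=\sum_iM_i$ satisfies
\begin{equation}\label{lap}
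z^\top(I-M)z=\frac1{2k+2}\sum_{j=1}^\ell\|z_j-z_{j-1}\otimes s\|^2 .
\end{equation}
In particular $0\preceq M\preceq I$. Now take the direct sum over \emph{all} sequences $g_1,\dots,g_\ell$. Call the resulting space $\mZ$, and keep the names $M_i$ and $M$. Let $\sigma_j\in\mZ$ be the unit vector whose component in every summand is the same positive multiple of $s^{\otimes j}\in\mZ_j$.

By (\ref{lap}), the span of $\sigma_0,\dots,\sigma_\ell$ is invariant under $M$. On it, $(2k+2)(I-M)$ is the Laplacian of a path, as in the classical example of \citet{nesterov}. Define
\[
z^*=\sum_{j=0}^\ell c_j\sigma_j,\qquad c_j=\frac{\cosh\{a(\ell+1/2-j)\}}{\cosh\{a(\ell+1/2)\}},\qquad \omega=\{(1+2\lambda)I-M\}z^* .
\]
The choice of $a$ makes the coefficients of $\sigma_1,\dots,\sigma_\ell$ in $\omega$ vanish. The columns of a Laplacian sum to zero, so $\omega=2\lambda(\sum_jc_j)\sigma_0$. Since $e^{-aj}\le c_j\le2e^{-aj}$, we have $\|\omega\|\le8\lambda/a$.

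\medskip\noindent\emph{Step 3: slow progress along the chain.} Fix $U_1,\dots,U_T$ of size at least $h/2$. Within each summand, we split $\mZ_j$ orthogonally into parts $\mZ_{j,0},\dots,\mZ_{j,T}$ and call the second index the \emph{counter}. Levels 0 and 1 have counter 0. For $j\ge2$, distribute $\mZ_{j-1,t}\otimes\mR^{g_j}$ as follows. If $t<T$ and $g_j$ meets $U_{t+1}$, let $\nu=\nu_{i'}$ for the smallest $i'\in g_j\cap U_{t+1}$. Give $\mZ_{j-1,t}\otimes\nu$ the counter $t+1$, and give $\mZ_{j-1,t}\otimes\nu^\perp$ the counter $t$. Otherwise, give the whole space the counter $t$. Let $\mV_t\subset\mZ$ be the sum of all parts with counter less than $t$.

We claim that
\begin{equation}\label{inv}
M_i\mV_t\subset\mV_t\qquad(i\notin U_t).
\end{equation}
Indeed, $M_i$ is a linear combination of projections on levels, maps $z_{j-1}\mapsto z_{j-1}\otimes r_i$, and the adjoints of these maps. The projections and the adjoints never raise the counter. The maps themselves raise it by at most one. They cannot raise it from $t-1$ to $t$, because $r_i\perp\nu_{i'}$ for $i'\in U_t$. This proves (\ref{inv}).

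The squared norms of the components of $\sigma_j$ with counters $0,\dots,T$ form a probability vector. They are averages over independent uniform sets $g_1,\dots,g_\ell$. For $j\ge1$, this vector therefore evolves as the law of a Markov chain that starts at 0 and is absorbed at $T$. By (\ref{share}), the chain moves from $t$ to $t+1$ with probability at least
\[
\tfrac12P(g_j\cap U_{t+1}\ne\emptyset)\ge\tfrac12\{1-(1-\delta/2)^k\}\ge\tfrac16 .
\]
Its mean absorption time is at most $6T$. Markov's inequality gives $\dist^2(\sigma_j,\mV_T)\ge1/2$ for $j>12T$. Since $\mV_T$ splits over the levels,
\begin{equation}\label{far}
\dist^2(z^*,\mV_T)\ge\frac12\sum_{j=12T+1}^\ell e^{-2aj}\ge\frac{e^{-24aT-4}}{2a}.
\end{equation}

\medskip\noindent\emph{Step 4: making the blocks convex.} The ill-conditioned matrix is $I-\sum_iM_i$, in which the blocks enter with the wrong sign. We repair this by passing to a Gram matrix. Let $\mR^d=\mZ^N$, and let $E_i$ project on the $i$-th copy of $\mZ$. Put $Vz=(M_1^{1/2}z,\dots,M_N^{1/2}z)$, so that $V^\top V=M$ and $\|V\|\le1$. Define
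\[
\Omega=(1+\lambda)I-VV^\top,\qquad H_i=\Omega^{1/2}E_i\Omega^{1/2}+\mu I,\qquad b=\Omega^{1/2}V\omega .
\]
Then $\lambda I\preceq\Omega\preceq(1+\lambda)I$, so $\mu I\preceq H_i\preceq3I$. Hence (\ref{inst}) satisfies (A1) and (A2). Moreover $\sum_iH_i=\Omega+\lambda I$ and $(\Omega+\lambda I)Vz^*=V\omega$. It follows that $x^*=\Omega^{1/2}Vz^*$ and
\begin{equation}\label{gap}
\Delta=\frac{b^\top(\Omega+\lambda I)^{-1}b}{2N}\le\frac{\|\omega\|^2}{2N}\le\frac{32\lambda^2}{Na^2}.
\end{equation}

We now check the hypotheses of Lemma \ref{lift}. Put
\[
\mathcal Y_t=\{y\in\mZ^N:M_i^{1/2}y_i\in\mV_t\text{ for all }i\},\qquad \mK_t=\Omega^{1/2}\mathcal Y_t .
\]
These spaces increase with $t$, and $V^\top\mathcal Y_t\subset\mV_t$. Each $M_i\omega$ lies in levels 0 and 1, so $b\in\mK_1$. For $y\in\mathcal Y_t$ and $i\notin U_t$, (\ref{inv}) gives
\[
M_i^{1/2}(\Omega y)_i=(1+\lambda)M_i^{1/2}y_i-M_iV^\top y\in\mV_t .
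\]
Thus $E_i\Omega y\in\mathcal Y_t$, which shows that $H_i\mK_t\subset\mK_t$. Finally, for $y\in\mathcal Y_T$,
\[
\|\Omega^{1/2}y-x^*\|^2\ge\lambda\|y-Vz^*\|^2\ge\lambda\|V^\top y-Mz^*\|^2\ge\lambda\dist^2(z^*,\mV_T),
\]
because $Mz^*=(1+2\lambda)z^*-\omega$ and $\omega\in\mV_T$. By (\ref{far}), Lemma \ref{lift} applies with $D^2=\lambda e^{-24aT-4}/(2a)$.

\medskip\noindent\emph{Step 5: conclusion.} Suppose that the expected number of reads is at most $Th/4$ on every instance. Then fewer than $Th/2$ reads are made with probability at least $1/2$. By Lemma \ref{lift}, for large $m$ we have $\|\wh\theta-\theta^*\|^2\ge D^2/2$ with probability at least $1/4$. Strong convexity, (\ref{gap}) and (\ref{asize}) give
\[
\frac{E\mL(\wh\theta)-\mL^*}{\Delta}\ge\frac{\mu D^2}{16\Delta}\ge c\,a\,e^{-24aT}\ge c\,\eps^{3/4}.
\]
Since $\eps\le1/C$, the right side exceeds $\eps$ for large $C$, which contradicts (\ref{t1}). So some instance needs more than $Th/4$ expected reads. By (\ref{asize}), $Th/4\ge c\delta^{3/2}\sqrt{N\kappa}\log(1/\eps)$. \qed

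\subsection{Proof of Theorem \ref{thm4}}

We use a gated chain in the spirit of \citet{carmon}, with geometric weights as in \citet{yue}. Our chain is built so that, outside a small ball, it depends on each hidden direction only linearly. This allows the direction to be shared.

\medskip\noindent\emph{Step 1: the losses.} Let $\chi:\mR^m\to[0,1]$ be a smooth nonincreasing function of $\|x\|$, equal to 1 for $\|x\|\le1/4$ and to 0 for $\|x\|\ge1/2$. Let $\psi(x)=\varphi(\|x\|)x/\|x\|$, where $\varphi$ is smooth, $\varphi(r)=r$ on $[0,2]$, $0\le\varphi'\le1$, and $\varphi$ is constant on $[3,\infty)$. Then $\psi$ is 1-Lipschitz and $\|\psi(x)\|\le\min(\|x\|,3)$. The first two derivatives of $\chi$ and $\psi$ have operator norms bounded independently of $m$.

For $j=1,\dots,\ell$, draw independent uniform unit vectors $v_j\in\mR^m$ and independent $\xi_{j,i}\sim N(0,I_m/m)$. Define the shares
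\[
w_{j,i}=v_j+\sigma\Big(\xi_{j,i}-N^{-1}\sum_{i'}\xi_{j,i'}\Big),\qquad \sigma=4N/\sqrt h .
\]
Their average over $i$ is exactly $v_j$. Fix $q\in[1/2,1]$. For $\theta=(\theta_1,\dots,\theta_\ell)$, put $x_j=q^{-j}\theta_j$, $\chi_j=\chi(x_j-v_j)$ and $\chi_0=1$. Let
\[
\mL_i(\theta)=\sum_{j=1}^\ell q^{2j}\Big[\tfrac12\|x_j\|^2-\chi_{j-1}\big\{3+\langle w_{j,i},\psi(x_j)\rangle\big\}\Big].
\]
With probability tending to one as $m\to\infty$, all $\|w_{j,i}\|\le1+2\sigma$. Each $\theta_j$ occurs in at most two terms, so on this event (A1) holds with $L=C'N/\sqrt h$ for an absolute constant $C'$. Other values of $L$ follow by scaling.

\medskip\noindent\emph{Step 2: the global loss.} We have $\mL-\mL^*=\sum_jq^{2j}F_j$, where
\[
F_j=\Big\{\tfrac12\|x_j\|^2-\langle v_j,\psi(x_j)\rangle+\tfrac12\Big\}+(1-\chi_{j-1})\big\{3+\langle v_j,\psi(x_j)\rangle\big\}.
\]
Indeed, both terms are nonnegative, and they vanish when $x_j=v_j$ for all $j$. The first term equals $\|x_j-v_j\|^2/2$ if $\|x_j\|\le2$, and it is at least $1/2$ otherwise. Hence
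\begin{equation}\label{val}
\Delta\le\frac72\sum_{j=1}^\ell q^{2j},\qquad F_j\ge\frac18\quad\text{whenever }\|x_j-v_j\|\ge\frac12 .
\end{equation}
The gradient of $\mL$ in $\theta_j$ is $q^j\Lambda_j$, where
\[
\Lambda_j=x_j-\chi_{j-1}\nabla\psi(x_j)v_j-q^2\big\{3+\langle v_{j+1},\psi(x_{j+1})\rangle\big\}\nabla\chi(x_j-v_j),
\]
and the last term is absent for $j=\ell$. Thus $\|\Lambda_j-x_j\|\le C$, and so $F_j\le C(1+\|\Lambda_j\|^2)$.

Let $j_0$ be the first index with $\|x_{j_0}-v_{j_0}\|>1/4$, or $j_0=\infty$ if there is none. For $j<j_0$ we have $\Lambda_j=x_j-v_j$ and $F_j=\|\Lambda_j\|^2/2$. If $j_0<\infty$, then
\begin{equation}\label{push}
\|\Lambda_{j_0}\|\ge1/4 .
\end{equation}
To see this, note that for $\|x_{j_0}\|\le2$ the vector $\Lambda_{j_0}$ is $x_{j_0}-v_{j_0}$ times a factor of at least one, since $-\nabla\chi$ points outward. For $\|x_{j_0}\|>2$ the last term vanishes and $\|\Lambda_{j_0}\|\ge1$. For $q<1$ it follows that
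\[
\mL-\mL^*\le C\|\nabla\mL\|^2+C\sum_{j\ge j_0}q^{2j}\le\frac{C}{1-q^2}\|\nabla\mL\|^2 .
\]
So (A3) holds with $\mu=c'(1-q^2)$ for an absolute constant $c'$.

\medskip\noindent\emph{Step 3: each link costs $h/2$ reads.} Treat the output as a final query. Say that a query \emph{opens} level $j$ if $\|x_j-v_j\|<1/2$; every query opens level 0. Call $w_{j,i}$ \emph{exposed} once block $i$ has been queried at a point that opens level $j-1$. We claim that, with probability tending to one, no level $j\ge1$ is opened while $h/2$ or more of its shares are still unexposed by earlier queries.

Fix $j$, a query number $t$ and a set $U$ of $\lceil h/2\rceil$ blocks. Simulate the algorithm with $\chi_j$ replaced by zero and with $w_{j,i}$ replaced by zero for $i\in U$. Suppose that the first $t-1$ true queries neither open level $j$ nor expose one of these shares. Then the simulation has the same $t$-th query as the true run.

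The simulated query depends on $v_j$ only through $(w_{j,i})_{i\notin U}$. These shares are functions of $(\xi_{j,i})_{i\notin U}$ and of
\[
y=v_j-\frac\sigma N\sum_{i\in U}\xi_{j,i}.
\]
Given $v_j$, the law of $y$ is $N(v_j,\varsigma^2I_m/m)$ with $\varsigma^2=\sigma^2|U|/N^2\ge8$. Compare it with the null law $N(0,\varsigma^2I_m/m)$. Under the null, the likelihood ratio has second moment $\exp(m/\varsigma^2)\le e^{m/8}$, and the simulated query is independent of $v_j$. Opening level $j$ requires $\langle v_j,x_j/\|x_j\|\rangle\ge\sqrt3/2$, which under the null has probability at most $e^{-3m/8}$ by the standard bound for spherical caps. By the Cauchy--Schwarz inequality, its true probability is at most $e^{-m/8}$. The number of triples $(j,t,U)$ does not depend on $m$, so the claim follows.

On the event of the claim, levels are opened in order. From the first opening of level $j-1$ to the first opening of level $j$, more than $N-h/2$ different blocks are queried. This takes more than $h/2$ reads. Consequently, suppose that an algorithm makes at most $Th/4$ expected reads on every valid instance. Then for large $m$, conditionally on the smoothness event of Step 1,
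\begin{equation}\label{stuck}
P(\wh\theta\text{ opens no level }j>T)\ge1/4 .
\end{equation}

\medskip\noindent\emph{Step 4: part (a).} Choose $q$ so that $L/\mu=\kappa$, that is, $1-q^2=C'N/(c'\kappa\sqrt h)$. This is at most $1/2$ by the hypothesis on $\kappa$. Put $T=\lfloor\log(1/\eps)/\{4(1-q^2)\}\rfloor$. Then $T\ge1$ for small $\eps$, and $q^{2T}\ge\sqrt\eps$. Take $\ell$ so large that $q^{2(\ell-T)}\le1/2$. By (\ref{val}) and (\ref{stuck}), the expected relative error is at least $cq^{2T}\ge c\sqrt\eps$. This exceeds $\eps$ when $\eps$ is below an absolute constant. So some instance needs more than $Th/4\ge c\delta^{3/2}\sqrt N\kappa\log(1/\eps)$ expected reads.

\medskip\noindent\emph{Step 5: part (b).} Take $q=1$, $T=\lfloor1/(500L\eps)\rfloor$ and $\ell=T+1$. If $T=0$, then $\delta^{3/2}\sqrt N/\eps=O(h)$, and the bound $cN$ of Appendix A.3 suffices. Otherwise (\ref{val}) gives $\Delta\le7T$. If at most $Th/4$ expected reads are made, then (\ref{push}) and (\ref{stuck}) give $E\|\nabla\mL(\wh\theta)\|^2\ge1/64>\eps L\Delta$. So some instance needs more than $Th/4\ge c\delta^{3/2}\sqrt N/\eps$ expected reads. \qed

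\end{document}
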